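\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\I}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\MSE}{MSE}

\title{On the mean squared error of the kernel type mean excess function estimator: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Theorem 1 of Moriyama (2024) gives the mean squared error of the kernel type mean excess function estimator at a diverging threshold for the Hall class and the Weibull class, and the optimal bandwidth for the former. This note treats both classes by one elementary argument. The moment calculations reduce to a single Taylor bound, and the random denominator is controlled in mean square.

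The theorem is false as printed, so what is proved is a corrected statement. One variance constant changes, the error is infinite when the tail index is at most two, and three conditions are added, none of which can simply be deleted. Under these conditions the bias term, the second-order variance term and the optimal bandwidth are recovered exactly, and the Weibull bound is improved.
\end{abstract}

\noindent Keywords: Bandwidth; extreme value; kernel type estimator; mean excess function

\section{Introduction}

Only a vanishing fraction of a sample lies above a threshold that grows with the sample size. A nonparametric estimator of the mean excess function (MEF) divides by an estimate of this fraction. Its mean squared error (MSE) therefore does not follow from formulas for a fixed threshold.

The fixed threshold case is well studied. For the empirical estimator see Yang (1978) and Hall and Wellner (2017), and for the kernel type estimator see Guillam\'on et al.\ (1998). The usual derivation for kernel estimators is written out in Fauzi and Maesono (2020). It expands five quantities, namely the biases and variances of the numerator and the denominator and their covariance. It then replaces the denominator by its limit up to a factor $1+o_P(1)$, a step which by itself does not control second moments. Moriyama (2024, Theorem 1) stated an expansion of the MSE for a diverging threshold. The appendix announced in that paper was not available to me, so the methods are compared here only with the fixed threshold derivation.

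The aim of this note is a short and complete proof of that expansion, in corrected form. The proof rests on three observations.
\begin{enumerate}[1.]
\item When excesses are measured in units of the MEF, the Hall class and the Weibull class need the same calculation.
\item The square of a kernel average is an average over two independent kernel variables, and it involves only their maximum and their distance. Thus one Taylor bound gives both the bias and the variance. No covariance is expanded, and no integrated kernel is integrated by parts.
\item The kernel type estimator is at most twice the empirical one plus a multiple of the bandwidth. This disposes of the samples with a small denominator.
\end{enumerate}

Several ingredients are known. Centring the numerator at the true MEF is standard (Hall and Wellner 2017; Fauzi and Maesono 2020), as is conditioning on the number of exceedances for the empirical estimator (Yang 1978). Bounding the moments of a ratio by viewing it as a weighted mean is the approach of Collomb (1977) and Doukhan and Lang (2009). The maximum of two kernel variables is a probabilistic reading of the familiar variance calculation for the kernel distribution estimator (Azzalini 1981). See Kozek and Jersky (2013) for variance reduction by smoothing for general functionals. The only result used without proof, beyond calculus and elementary probability, is the Chernoff bound for the binomial distribution.

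Throughout, $X,X_1,\dots,X_n$ are independent with distribution function $F$, density $f$ and tail $\Fb:=1-F$. The threshold $u=u_n$ tends to infinity, and
$$e(u):=\E[X-u\mid X>u],\qquad \sigma^2(u):=\Var[X\mid X>u],\qquad N:=n\Fb(u).$$
Section 2 states the result. Section 3 compares it with the printed statement and gives the counterexamples. The Appendix contains the proof.

\section{Mean excess function estimation}
\subsection{The kernel type estimator and the tail classes}

Let $w$ be a symmetric density with distribution function $W$, and let $0<h=h_n\to0$. Put $\widehat F(x):=n^{-1}\sum_{i=1}^nW((x-X_i)/h)$, and let $\widehat f$ be its density. The estimator and its error are
$$\widehat e(u):=\frac{\int_0^\infty x\widehat f(x+u)\,{\rm d}x}{1-\widehat F(u)},\qquad \MSE(h):=\E[(\widehat e(u)-e(u))^2],$$
with $0/0:=0$. Write $\mu:=\int z^2w(z)\,{\rm d}z$ and $\psi:=\int zW(z)w(z)\,{\rm d}z$.

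The Hall class (Hall and Welsh 1984) has tails $\Fb(x)=Ax^{-\alpha}\{1+Bx^{-\beta}+o(x^{-\beta})\}$ with $A,\alpha>0$, $\beta\ge1/2$ and $B\ne0$. The Weibull class has tails $\Fb(x)\sim\exp(-Cx^\kappa)$ with $C,\kappa>0$. The leading term $G$ of the tail, the extreme value index $\gamma$ and the scale $c_x:=-G(x)/G'(x)$ are
$$(G(x),\gamma,c_x)=\begin{dcases}
(Ax^{-\alpha},\ \alpha^{-1},\ \alpha^{-1}x)&\text{for the Hall class},\\
(\exp(-Cx^\kappa),\ 0,\ (C\kappa)^{-1}x^{1-\kappa})&\text{for the Weibull class}.
\end{dcases}$$

Assuming that $\mu$ and $\psi$ are finite, Moriyama (2024) asserts for the Hall class with $\alpha>1$ that
\begin{equation}\label{hall}
\MSE(h)\sim\frac{\mu^2\alpha^2h^4}{(\alpha-1)^2u^2}+\frac{2u^{\alpha+2}}{nA(\alpha-1)^2}\Bigl\{b_\alpha-\frac{\alpha\psi h}{u}\Bigr\}
\end{equation}
with $b_\alpha=(\alpha-1)/(\alpha-2)$, and that the optimal bandwidth is
$$h^*:=n^{-1/3}u^{1+\alpha/3}\Bigl(\frac{\psi}{2A\alpha\mu^2}\Bigr)^{1/3}.$$
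For the Weibull class the assertion is
\begin{equation}\label{weibull}
\MSE(h)=h^4\,o(u^{4\kappa-2})+n^{-1}o(u^2\exp(Cu^\kappa)).
\end{equation}

\subsection{The mean squared error and the optimal bandwidth}

We use one condition on the smoothness of the tail and one on the kernel.
\begin{itemize}
\item[(S)] $f$ is continuously differentiable for large $x$, and $-f'(x)\sim G''(x)$ as $x\to\infty$.
\item[(K)] There is $K>0$ such that $\int_t^\infty\{1-W(z)\}\,{\rm d}z\le K\{1-W(t)\}$ for all $t\ge0$.
\end{itemize}
Condition (S) says that the relation $\Fb\sim G$ may be differentiated twice. Condition (K) says that the kernel has a bounded MEF on $[0,\infty)$. It holds for every compactly supported kernel and for the Gaussian, logistic and Laplace kernels. In particular, the two conditions hold for the Burr and Weibull distributions with the Gaussian kernel, which are the cases simulated by Moriyama (2024).

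\begin{theorem}\label{main}
Suppose {\rm (S)}, {\rm (K)}, $u\to\infty$ and $h\to0$.
\begin{enumerate}[\rm(a)]
\item For the Hall class with $\alpha>2$, if $N\to\infty$, then
\begin{equation}\label{fine}
\MSE(h)=\{1+o(1)\}p_nh^4+\{1+O(N^{-1/2})\}\frac{\sigma^2(u)}{N}-\{1+o(1)\}q_nh,
\end{equation}
where
$$p_n:=\frac{\mu^2\alpha^2}{(\alpha-1)^2u^2},\qquad q_n:=\frac{2\alpha\psi u^{\alpha+1}}{nA(\alpha-1)^2},\qquad \sigma^2(u)\sim\frac{\alpha u^2}{(\alpha-1)^2(\alpha-2)}.$$
In particular, \eqref{hall} holds with $b_\alpha=\alpha/\{2(\alpha-2)\}$.
\item If in addition $h^*\to0$, then $h^*$ is asymptotically optimal. Precisely, for every bandwidth sequence $h\to0$,
$$\liminf_{n\to\infty}\frac{\MSE(h)-\sigma^2(u)/N}{p_n(h^*)^4}\ge-3,$$
and the quotient tends to $-3$ if and only if $h/h^*\to1$.
\item For the Weibull class, with no further restriction on $u$ and $h$,
$$\MSE(h)=O(h^4u^{2\kappa-2})+O(n^{-1}u^{2-2\kappa}\exp(Cu^\kappa)).$$
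In particular, \eqref{weibull} holds.
\item For the Hall class with $1<\alpha\le2$, $\MSE(h)=\infty$ for every $n$.
\end{enumerate}
\end{theorem}

The equivalence \eqref{hall} alone does not identify $h^*$, since the gain from smoothing is only of relative order $N^{-1/3}$. The remainder $O(N^{-1/2})$ in \eqref{fine} is what makes (b) a statement about the actual MSE. Part (c) improves both terms of \eqref{weibull} by the factor $u^{-2\kappa}$.

\section{Comparative study on the printed and the corrected statements}

This section shows that the printed statement cannot be proved as it stands. The proof of Theorem \ref{main} does not depend on it.

\paragraph{The range of $\alpha$ and the constant.}
Part (d) rules out $1<\alpha\le2$. For $\alpha>2$, the printed $b_\alpha$ corresponds to the second moment $\E[(X-u)^2\mid X>u]$ in place of the variance $\sigma^2(u)$. Take $\Fb(x)=(1+x)^{-3}$ for $x\ge0$, the Gaussian kernel, $u=n^{1/8}$ and $h=h^*$. By (a), the ratio of the MSE to the printed expression tends to $3/4$. The corrected constant agrees with the variance of the empirical estimator in Hall and Wellner (2017, Corollary 3.1). The discrepancy does not involve $h$, so it does not affect $h^*$.

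\paragraph{The number of exceedances.}
For the Hall class with $\alpha>2$, Lemma \ref{crude} below gives $\MSE(h)=O(u^2)$ whatever $N$ is. The right side of \eqref{hall} is at least of order $u^2/N$. Hence \eqref{hall} fails for either constant if $N\to0$.

\paragraph{The tail of the kernel.}
The kernel $w(z)=\frac32(1+|z|)^{-4}$ has finite $\mu$ and $\psi$ but violates (K). Take $\Fb(x)=(1+x)^{-7}$ for $x\ge0$, $h=1/u$ and $N\to\infty$. Let $Z$ have density $w$ and be independent of the sample. Then $\widehat e(u)$ is the weighted mean of
$$m_i:=\E[X_i+hZ-u\mid X_i,\ X_i+hZ>u]\ge0$$
with weights $1-W((u-X_i)/h)$. If $X_i\le u/2$, then $m_i=(h+u-X_i)/2\ge u/4$ and the weight is at least $(1+u^2)^{-3}/2$. The other observations number $O_P(nu^{-7})$, so their share of the total weight is $o_P(1)$. Thus $\widehat e(u)\ge\{1/4-o_P(1)\}u$, whereas $e(u)\sim u/6$. It follows that $\liminf u^{-2}\MSE(h)>0$, although the right side of \eqref{hall} is $o(u^2)$. The same argument with $\Fb(x)=\exp(-x)$ contradicts \eqref{weibull}.

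\paragraph{The smoothness of the tail.}
Let $\Fb(x)=x^{-3}+x^{-4}+x^{-5}\sin x$ for large $x$. This tail is in the Hall class and $f\sim-G'$, but $-f'(x)=\{12-\sin x+o(1)\}x^{-5}$. Take the Gaussian kernel, $h=1/u$, and thresholds with $\sin u=1$ and $u=o(n^{1/11})$. The proof in the Appendix uses (S) only through $f\sim-G'$, the bound $f'=O(G'')$, and the limit of $-f'/G''$ at points $u+O(h)$. That limit is now $11/12$, so the limit of $g_1''$ in \eqref{values} becomes $-5/4$ instead of $-3/2$. The squared bias dominates, and the ratio of the two sides of \eqref{hall} tends to $25/36$.

\medskip
Thus none of the three added conditions can be deleted. It is not claimed that (S) and (K) are the weakest possible.

\section*{Appendix: Proof of Theorem \ref{main}}

Let $Z$ and $Z'$ have density $w$ and be independent of each other and of the sample. By symmetry, the numerator of $\widehat e(u)$ is $n^{-1}\sum_i\E[(X_i-u-hZ)_+\mid X_i]$. The denominator is at most one, so Jensen's inequality gives $\widehat e(u)\ge n^{-1}(X_1-u)_+$. This proves (d). From now on $\gamma<1/2$, $n$ is large, and $M$ denotes constants that depend only on $F$ and $w$.

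We first record the tail asymptotics. We have $c_x'\to\gamma$ and
$$G''=(1+c_x')G/c_x^2,\qquad (c_xG)'=(c_x'-1)G,\qquad (c_x^2G)'=(2c_x'-1)c_xG.$$
Integrating (S) repeatedly from infinity therefore gives
\begin{equation}\label{tail}
-f'(x)\sim\frac{(1+\gamma)G(x)}{c_x^2},\qquad f(x)\sim\frac{G(x)}{c_x},\qquad e(u)\sim\frac{c_u}{1-\gamma},\qquad \frac{\sigma^2(u)}{e^2(u)}\to\frac1{1-2\gamma}.
\end{equation}
The last two relations use $\E(X-u)_+=\int_u^\infty\Fb$ and $\E(X-u)_+^2=2\int_u^\infty\!\int_x^\infty\Fb(y)\,{\rm d}y\,{\rm d}x$.

Now take $e:=e(u)$ as the unit. Put $\delta:=h/e$, $Y:=(X-u)/e$, $Y_i:=(X_i-u)/e$ and
$$a_i:=W(Y_i/\delta),\qquad \xi_i:=\E[(Y_i-\delta Z-1)\I\{Y_i>\delta Z\}\mid Y_i],\qquad D:=\sum_{i=1}^na_i,\qquad U:=\sum_{i=1}^n\xi_i.$$
The relative error is then
$$R:=\widehat e(u)/e-1=U/D\qquad\text{on }\{D>0\}.$$
Note that $\E[Y\mid Y>0]=1$, and that $\E[Y^2\mid Y>0]\le M$ by \eqref{tail}. Let $J$ be the number of positive $Y_i$. It is binomial with mean $N$, and $D\ge J/2$.

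\begin{lemma}\label{crude}
$\E[R^2\mid J]\le M(1+\delta^2)$.
\end{lemma}

\begin{proof}
For every $y$ we have $\E(y-\delta Z)_+\le y_++K\delta W(y/\delta)$. For $y\le0$ this is (K). For $y>0$ it follows from the case $y=0$, because $(y-\delta Z)_+\le y+(-\delta Z)_+$. Summing over the sample and dividing by $D$ gives
$$0\le R+1\le K\delta+\frac2J\sum_{i:Y_i>0}Y_i,$$
where the last term is zero if $J=0$. The bound also holds if $D=0$, since then $R=-1$. Given the set of indices in the sum, each summand has the law of $Y$ given $Y>0$. By Jensen's inequality, their average has conditional second moment at most $M$.
\end{proof}

\begin{lemma}\label{moments}
If $\delta\to0$, then
$$\frac{\E a_1}{\Fb(u)}=1+O(\delta^2),\qquad
\frac{\E\xi_1}{\Fb(u)}=-\Bigl\{\frac{\gamma\mu}{(1-\gamma)^2}+o(1)\Bigr\}\delta^2,\qquad
\frac{\E\xi_1^2}{\Fb(u)}=\frac{\sigma^2(u)}{e^2}-\Bigl\{\frac{2\psi}{1-\gamma}+o(1)\Bigr\}\delta.$$
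\end{lemma}

\begin{proof}
For $k=0,1,2$ let
$$g_k(t):=\E[(Y-t-1)^k\I\{Y>t\}]/\Fb(u).$$
The variable $V:=\max(Z,Z')$ has density $2Ww$, so $2\psi=\E V=\E|Z-Z'|/2>0$. The three quantities in the lemma are exactly
\begin{equation}\label{exact}
\E g_0(\delta Z),\qquad \E g_1(\delta Z),\qquad \E\bigl[g_2(\delta V)+\delta|Z-Z'|\,g_1(\delta V)\bigr].
\end{equation}
For the third, write one factor of $\xi_1^2$ with $Z$ and the other with $Z'$. The indicators multiply to $\I\{Y_1>\delta V\}$, and the linear factors are $Y_1-\delta V-1$ and $Y_1-\delta V-1+\delta|Z-Z'|$.

\emph{Behaviour near zero.} For $|t|\le1/2$ the point $x=u+et$ lies in $[u/2,3u/2]$. On that interval $c_x\asymp c_u\asymp e$, and so $|\ln\{G(x)/G(u)\}|\le M|t|$. By \eqref{tail}, the function $g_0(t)=\Fb(u+et)/\Fb(u)$ and its first two derivatives are bounded by $M$ on $[-1/2,1/2]$. Along any sequence $t=O(\delta)$ they tend to $1$, $-(1-\gamma)^{-1}$ and $(1+\gamma)(1-\gamma)^{-2}$, respectively. Differentiating the definition of $g_k$ gives
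$$g_1'=-g_0'-g_0,\qquad g_2'=g_0'-2g_1.$$
Hence every $g_k''$ is bounded by $M$ on $[-1/2,1/2]$, and for $t=O(\delta)$,
\begin{equation}\label{values}
g_1(0)=0,\qquad g_1''(t)\to-\frac{2\gamma}{(1-\gamma)^2},\qquad g_2(0)=\frac{\sigma^2(u)}{e^2},\qquad g_2'(0)\to-\frac1{1-\gamma}.
\end{equation}

\emph{The Taylor bound.} For all real $t$,
\begin{equation}\label{taylor}
|g_k(t)-g_k(0)-tg_k'(0)|\le Mt^2\{1+g_0(t)\}.
\end{equation}
For $|t|\le1/2$ this is Taylor's theorem. For $|t|>1/2$ each term on the left obeys the bound separately, since $|Y-t-1|\le Y_++|t|+1$ on $\{Y>t\}$.

Since $c_x$ is monotone, the slope of $-\ln G$ on $[1,u]$ is at most $\max(c_1^{-1},c_u^{-1})$. Also $\Fb(x)\le MG(\max(x,1))$ for all $x$. Therefore, for all $z$,
$$g_0(\delta z)=\frac{\Fb(u+hz)}{\Fb(u)}\le M\exp(\varepsilon_n|z|),\qquad \varepsilon_n:=h\max(c_1^{-1},c_u^{-1})\to0.$$
By (K), the function $T(t):=\int_t^\infty(1-W)$ satisfies $T'\le-T/K$ for $t\ge0$. Thus $1-W(t+1)\le T(t)\le T(0)\exp(-t/K)$. At $t=\delta z$, the right side of \eqref{taylor} is consequently at most $\delta^2$ times the fixed function $Mz^2\exp(|z|/(4K))$, which is square integrable under the laws of $Z$ and $V$.

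Now insert \eqref{taylor} into \eqref{exact} and use $\E Z=0$ and $g_1(0)=0$. The first quantity is $1+O(\delta^2)$, and the third is $g_2(0)+2\psi\delta g_2'(0)+O(\delta^2)$. For the second, dominated convergence and \eqref{values} give
$$\delta^{-2}\E g_1(\delta Z)=\delta^{-2}\E[g_1(\delta Z)-\delta Zg_1'(0)]\to-\gamma\mu(1-\gamma)^{-2}.$$
This proves the lemma.
\end{proof}

Write $\|\cdot\|$ for the $L^2$ norm. By independence,
\begin{equation}\label{linear}
\|U/N\|^2=\Bigl(1-\frac1n\Bigr)\Bigl(\frac{\E\xi_1}{\Fb(u)}\Bigr)^2+\frac1N\,\frac{\E\xi_1^2}{\Fb(u)}.
\end{equation}
It remains to replace $U/D$ by $U/N$.

\begin{lemma}\label{ratio}
If $\delta\to0$ and $N\to\infty$, then $\|R-U/N\|\le M(N^{-1/2}+\delta^2)\|U/N\|$.
\end{lemma}

\begin{proof}
If $D<N/4$, then $J<N/2$ and $|D-N|>3N/4$. Separating this case from $D\ge N/4$ gives
\begin{equation}\label{split}
|R-U/N|\le4N^{-2}|U(D-N)|+|R|\,\I\{J<N/2\}.
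\end{equation}
Since $0\le a_i\le1$, Lemma \ref{moments} gives $\Var D\le\E D=N\{1+O(\delta^2)\}$. Expanding the product and using the Cauchy--Schwarz inequality,
\begin{align*}
\|(U-\E U)(D-\E D)\|^2
&\le n\Var\xi_1+n(n-1)\{\Var\xi_1\Var a_1+2\Cov(\xi_1,a_1)^2\}\\
&\le(1+3\Var D)\Var U.
\end{align*}
From $U(D-N)=(U-\E U)(D-\E D)+(\E U)(D-\E D)+U(\E D-N)$ we obtain
$$\|U(D-N)\|\le M(N^{1/2}+N\delta^2)\|U\|.$$
This bounds the first term of \eqref{split} as required. By Lemma \ref{crude} and the Chernoff bound $\mathbb P(J<N/2)\le\exp(-N/8)$, the second term has norm at most $M\exp(-N/16)$. That is $O(N^{-1/2})\|U/N\|$, because $\|U/N\|^2\ge1/(2N)$ by \eqref{linear}, Lemma \ref{moments} and \eqref{tail}.
\end{proof}

\begin{proof}[Proof of {\rm (a)--(c)}]
Suppose $\delta\to0$ and $N\to\infty$. Lemma \ref{ratio} gives $\E R^2=\{1+O(N^{-1/2}+\delta^2)\}\|U/N\|^2$. With \eqref{linear} and Lemma \ref{moments}, this yields for both classes
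\begin{equation}\label{master}
\frac{\MSE(h)}{e^2}=\E R^2=\Bigl\{\frac{\gamma^2\mu^2}{(1-\gamma)^4}+o(1)\Bigr\}\delta^4
+\{1+O(N^{-1/2})\}\frac{\sigma^2(u)}{e^2N}
-\Bigl\{\frac{2\psi}{1-\gamma}+o(1)\Bigr\}\frac\delta N,
\end{equation}
where an error $O(\delta^2/N)$ has been absorbed into the last term.

(a) Here $\gamma=1/\alpha$, $e\sim u/(\alpha-1)$ and $N\sim nAu^{-\alpha}$. In particular $\delta\to0$, and \eqref{master} is \eqref{fine}. The form of $\sigma^2(u)$ comes from \eqref{tail}. Since $q_nh=o(\sigma^2(u)/N)$, \eqref{hall} follows with the stated constant.

(b) We have $q_n=4p_n(h^*)^3$ and $p_n(h^*)^4\asymp u^2N^{-4/3}$. With $\tau:=h/h^*$, \eqref{fine} shows that the quotient in (b) equals
$$\{1+o(1)\}\tau^4-\{4+o(1)\}\tau+O(N^{-1/6}).$$
This diverges along any subsequence with $\tau\to\infty$. For bounded $\tau$ it is $\tau^4-4\tau+o(1)$, and $\tau^4-4\tau$ attains its minimum $-3$ only at $\tau=1$.

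(c) We claim that $\E R^2=O(\delta^4+N^{-1})$. Otherwise $\E R^2/(\delta^4+N^{-1})\to\infty$ along a subsequence. Lemma \ref{crude} gives $\E R^2\le M(1+\delta^2)$, which forces $\delta\to0$ and $N\to\infty$ along that subsequence. Then \eqref{master} applies and gives a contradiction. Hence $\MSE(h)=O(h^4/e^2+e^2/N)$. Substituting $e\asymp u^{1-\kappa}$ and $N\sim n\exp(-Cu^\kappa)$ completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Azzalini, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. \emph{Biometrika} 68, 326--328.
\item Collomb, G. (1977). Quelques propri\'et\'es de la m\'ethode du noyau pour l'estimation non param\'etrique de la r\'egression en un point fix\'e. \emph{C. R. Acad. Sci. Paris} 285, 289--292.
\item Doukhan, P. and Lang, G. (2009). Evaluation for moments of a ratio with application to regression estimation. \emph{Bernoulli} 15, 1259--1286.
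\item Fauzi, R. R. and Maesono, Y. (2020). Boundary-free estimators of the mean residual life function by transformation. arXiv:2005.13805.
\item Guillam\'on, A., Navarro, J. and Ruiz, J. M. (1998). Nonparametric estimator for mean residual life and vitality function. \emph{Statistical Papers} 39, 263--276.
\item Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Annals of Statistics} 12, 1079--1084.
\item Hall, W. J. and Wellner, J. A. (2017). Estimation of mean residual life. arXiv:1707.02484 (updated version of a 1979 technical report).
\item Kozek, A. S. and Jersky, B. (2013). Variance reduction by smoothing revisited. \emph{Probability and Mathematical Statistics} 33, 79--92.
\item Moriyama, T. (2024). On tail inference in iid settings with nonnegative extreme value index. arXiv:2409.00906.
\item Yang, G. L. (1978). Estimation of a biometric function. \emph{Annals of Statistics} 6, 112--116.
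\end{list}

\end{document}
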